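# Parking Non-Holonomic Vehicles Under Relative Errors: The Optimal Worst-Case Rate of Sampled-Data and Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-holonomic vehicles must be parked with imperfect sensors and drives, whereas the stability guarantees for model predictive control (MPC) with tailored costs are nominal. This paper determines how fast a smooth driftless system satisfying the Lie algebra rank condition can reach a nearby setpoint if the sampled measurements and the applied inputs carry worst-case relative errors of size $\varepsilon$. For small $\varepsilon$, either error alone permits exponential convergence. Together, they rule it out for every non-holonomic system of this class and every deterministic sampled-data controller. The least number of samples that guarantees the accuracy $\eta$ is asymptotic to $\kappa(\log\eta/\log\varepsilon)^\nu$ as first $\eta$ and then $\varepsilon$ tend to zero. The constant $\kappa$ is explicit, and $\nu$ is the number of distinct non-holonomic weights, which equals the degree of non-holonomy at regular setpoints. Tailored MPC with a sufficiently long horizon is proven to lose stability for every $\varepsilon>0$. However, changing only the initial condition of its optimal control problem yields, for small $\varepsilon$, local convergence of the optimal order $\exp(-ct^{1/\nu})$. This persists under small model errors that preserve the growth vector, such as incorrect trailer lengths.

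## 1 Introduction

Cars, service robots, and vehicles with trailers never execute a command exactly, and they never know their pose exactly. Many of the errors involved are relative. A wrong wheel radius, longitudinal slip, or timing jitter causes an error proportional to the commanded motion. A misaligned camera causes an error proportional to the distance from the target. For fully actuated systems, small errors of this kind are harmless. Each cycle of measuring and correcting removes a fixed fraction of the deviation, so the accuracy $\eta$ costs a number of samples proportional to $\log(1/\eta)$. This paper asks what the same accuracy costs for a non-holonomic vehicle, and whether model predictive control (MPC) can deliver it.

The nominal problem is by now well understood. Quadratic costs fail for the differentially driven robot [2], whereas costs with mixed exponents succeed [3]. Building on [4], Rosenfelder, Ebel, Krauspenhaar, and Eberhard [1] turned this observation into a design procedure based on privileged coordinates. Recently, [5] proved local asymptotic stability for general analytic systems at regular setpoints, including dynamic extensions. These guarantees assume exact measurements and inputs. Results on MPC under mismatch that are based on quadratic costs, such as [6], do not close the gap, since such costs already fail nominally.

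Outside of MPC, a conflict between speed and robustness has long been observed, see the discussion in [12]. Homogeneous feedback converges exponentially [7], but Lizárraga, Morin, and Samson showed that it can be destabilized by arbitrarily small model errors [8]. Iterated open-loop maneuvers retain exponential convergence under fixed model errors [9, 10], see also [11], but these guarantees do not cover arbitrary time-varying errors in their execution. Hybrid feedback with continuous measurements tolerates errors bounded by a suitable function of the state [13]. Without errors, even faster than exponential convergence is possible [14]. Each of these results concerns a particular family of controllers. To the best of our knowledge, no limit valid for all sampled-data controllers has been established, and the optimal rate has not been identified.

The paper makes three contributions. First, we show that tailored MPC with a long horizon is destabilized by arbitrarily small relative errors. Secondly, and mainly, we determine what any deterministic sampled-data controller can achieve in the worst case. Let $1=s_1<\dots<s_\nu$ be the distinct non-holonomic weights at the setpoint. From any non-zero initial deviation that is small enough, the least number of samples that guarantees the accuracy $\eta$ is asymptotic to

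$$
\kappa\left(\frac{\log(1/\eta)}{\log(1/\varepsilon)}\right)^{\nu},
\qquad
\kappa=\frac1{\nu!}\prod_{i=1}^{\nu-1}\left(1-\Big(\frac{s_i}{s_{i+1}}\Big)^{i}\right),
\tag{1}
$$

as first $\eta$ and then the error level $\varepsilon$ tend to zero. Singular setpoints are included. The exponent is two for the unicycle, three for the car, and four for a robot with two trailers. Thirdly, we give a modification of tailored MPC that locally attains the exponent $\nu$ for small $\varepsilon$. It keeps the cost function and coincides with the original controller if no errors occur.

The geometric foundations are taken from [15, 16]. The lower bound tracks states that the controller cannot distinguish, as is customary in control under data-rate constraints [17]. Running MPC on a predicted state is familiar from tube-based MPC [18]. The new ingredients are a nesting of indistinguishable states, with one level for each weight, and a matching rule that decides which measured coordinates may be used.

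Section 2 introduces the setting and proves the loss of stability. Section 3 derives the lower bound, and Section 4 constructs the controllers that match it. Section 5 treats model errors and specific vehicles. Two technical proofs are deferred to the appendix.

## 2 Tailored costs and relative errors

We consider systems

$$
\dot z=G(z)v=\sum_{l=1}^{n_u}X_l(z)v_l,\qquad z\in\mathbb R^n,
\tag{2}
$$

with $C^\infty$ vector fields whose solutions do not escape in finite time under bounded inputs. The setpoint is the origin, where the Lie algebra rank condition is assumed to hold. We write $|\cdot|$ for the maximum norm of states and for the Euclidean norm of input values. The *length* of an input is $\|v\|_1=\int|v(t)|\,\mathrm dt$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Controllers and errors

Fix a sampling time $\delta>0$ and write $z[k]=z(k\delta)$. At instant $k$, the controller receives a measurement $y[k]$ and commands an input $u[k]\in L^\infty([0,\delta);\mathbb R^{n_u})$. The plant then receives an input $v[k]$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-run* is any closed-loop evolution with

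$$
|y[k]-z[k]|\le\varepsilon|z[k]|,
\qquad
|v[k](t)-u[k](t)|\le\varepsilon|u[k](t)|\quad\text{for almost all }t.
\tag{3}
$$

A *controller* is an arbitrary sequence of maps $(y[0],\dots,y[k])\mapsto u[k]$. It may be discontinuous and time-varying, and it may have unlimited memory. This covers observers, adaptation, and MPC with any cost and terminal conditions, with or without a zero-order hold.

### 2.2 Preliminaries from sub-Riemannian geometry

Let $\Delta^s(0)$ be the span at the origin of the brackets of length at most $s$. The dimensions of these spaces form the growth vector. Choose brackets $Y_1,\dots,Y_n$ of lengths $w_1\le\dots\le w_n$ such that the $Y_j(0)$ with $w_j\le s$ form a basis of $\Delta^s(0)$ for each $s$. The $w_j$ are the weights, and $r=w_n$ is the degree of non-holonomy. The system is non-holonomic at the origin if $r\ge2$.

The distinct weights are denoted by $1=s_1<\dots<s_\nu=r$. At a regular setpoint, where the growth vector is locally constant, $s_i=i$ and $\nu=r$. Regularity is not assumed below.

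Bellaïche's algorithm provides a polynomial change of coordinates with polynomial inverse, after which the following holds [15], [16, Ch. 2].

- **(P1)** $Y_j(0)=e_j$ is the $j$th unit vector.
- **(P2)** If $z_l$ is given the weight $w_l$, each monomial in the Taylor expansion of the $j$th row of $G$ has weighted degree at least $w_j-1$.
- **(P3)** Each $z$ near the origin can be steered to the origin by an input of length at most $C\max_j|z_j|^{1/w_j}$.

We assume that (2) is written in these privileged coordinates. On bounded sets, a smooth change of coordinates that fixes the origin alters the sensor error level in (3) only by a constant factor. Sensor errors occur only on a bounded set in the proofs below. Hence, the results carry over to the physical coordinates with the same $\nu$ and $\kappa$.

The analysis uses one scaling for each distinct weight. For $i=1,\dots,\nu$, define the truncated weights $w_{j,i}=\min(w_j,s_i)$ and

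$$
p_i(z)=\max_j|z_j|^{1/w_{j,i}},\qquad
m_i(z)=\max_{j:\,w_j\ge s_i}|z_j|,\qquad
D_{i,\rho}=\operatorname{diag}(\rho^{w_{1,i}},\dots,\rho^{w_{n,i}}).
$$

We set $m_{\nu+1}=0$. In the unit ball,

$$
|z|=p_1(z)\le\dots\le p_\nu(z),\qquad m_i(z)\le p_i(z)^{s_i}\le|z|.
\tag{4}
$$

The scaled state $\zeta=D_{i,\rho}^{-1}z$ obeys $\dot\zeta=G_{i,\rho}(\zeta)\,v/\rho$, where $G_{i,\rho}(\zeta)=\rho D_{i,\rho}^{-1}G(D_{i,\rho}\zeta)$.

**Lemma 1.** *There is $C_0\ge1$ such that the following holds for all $i$.*

*(a) On each bounded set, $G_{i,\rho}$ and its first derivatives are bounded uniformly in $\rho\in(0,1]$.*

*(b) Along any trajectory in the unit ball, $p_i$ changes by at most $C_0$ times the length of the input.*

*(c) In the unit ball, $|\dot z_j|\le C_0\,p_i(z)^{s_i}|v|$ whenever $w_j>s_i$.*

*Proof.* By (P2) and Taylor's theorem, each entry in row $j$ of $G$ is a finite sum of smooth functions multiplied by monomials of weighted degree at least $w_j-1$. With respect to the truncated weights, these monomials have degree at least $\min(w_j-1,s_i)\ge w_{j,i}-1$. This proves (a) and (c), and it gives $|\dot z_j|\le C_0p_i(z)^{w_{j,i}-1}|v|$ for all $j$.

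If $z\ne0$ and $j$ attains the maximum in $p_i(z)$, the derivative of $|z_j|^{1/w_{j,i}}$ is therefore bounded in modulus by $C_0|v|$. Integration on the intervals where $z\neq0$, together with continuity, yields (b). ∎

### 2.3 Loss of stability

The tailored MPC controller of [1, 5] minimizes $\int_0^T\ell(z,u)\,\mathrm dt$ subject to the error-free dynamics and $u(t)\in\mathcal U$, with

$$
\ell(z,u)=\sum_{j=1}^nQ_j|z_j|^{d/w_j}+\sum_{l=1}^{n_u}R_l|u_l|^d .
\tag{5}
$$

Here, $Q_j,R_l>0$, and $\mathcal U$ is a compact, convex neighborhood of zero. We assume $d\ge r$, which includes the exponents used in [1]. The MPC law $\mu$ assigns to each initial state the restriction of a minimizer to $[0,\delta)$.

Let $F(z,u)$ be the state reached from $z$ after one sampling interval without errors. A law $\mu$ with $\mathcal U$-valued inputs is called *contracting with rate $\alpha\in[0,1)$* if, for all $\hat z[0]$ near the origin, the iteration $\hat z[h+1]=F(\hat z[h],\mu(\hat z[h]))$ satisfies

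$$
p_\nu(\hat z[h])+\|\mu(\hat z[h])\|_1\le C_1\alpha^hp_\nu(\hat z[0]),\qquad h\ge0.
\tag{6}
$$

We use $0^0=1$. A law with $\alpha=0$ reaches the origin in one interval and is called a *steering law*.

**Lemma 2.** *(a) A steering law exists. (b) For each sufficiently large $T$, the MPC law is contracting and satisfies $\|\mu(z)\|_1\ge c\,p_\nu(z)$ near the origin.*

The contraction property follows from the usual cost controllability argument, cf. [4]. A proof of the lemma is given in App. A. The lower bound in (b) is what makes the controller sensitive. The following theorem is a counterpart for MPC of the phenomenon found in [8].

**Theorem 1.** *Let $r\ge2$ and $u[k]=\mu(y[k])$, with the MPC law from Lemma 2(b). There is $c>0$ such that, for every $\varepsilon\in(0,1)$ and every $z[0]\ne0$, some $\varepsilon$-run satisfies $|z[k]|\ge c\,\varepsilon^{(r+1)/(r-1)}$ for some $k$. In particular, the origin is not stable under (3).*

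*Proof.* Let $z=z[k]\ne0$ be small. Choose the sign in $y=z\pm\varepsilon|z|e_n$ such that $|y_n|\ge\varepsilon|z|$. By Lemma 2, the length $\lambda$ of $u=\mu(y)$ satisfies
$$
c(\varepsilon|z|)^{1/r}\le\lambda\le C|z|^{1/r}.
$$

Take a unit vector $b$ with $G(0)b\ne0$ and consider the applied inputs $u\pm\varepsilon|u|b$. By Gronwall's inequality, their trajectories stay within $C\varepsilon\lambda$ of each other. Subtracting the integral equations shows that their endpoints differ by
$$
2\varepsilon\lambda\big(G(0)b+O(|z|+\lambda)\big).
$$
Hence, one of the endpoints has norm at least $c\,\varepsilon^{1+1/r}|z|^{1/r}$. This exceeds $2|z|$ as long as $|z|$ is below a suitable constant times $\varepsilon^{(r+1)/(r-1)}$. Iteration proves the claim. ∎

Mechanically, the controller mistakes a small part of an easily corrected deviation for a deviation in the hardest direction. It responds with a much larger maneuver, which causes the next misreading.

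**Remark.** Either error alone permits local exponential convergence if $\varepsilon$ is small. Let $u[k]=\mu(y[k])$ with a steering law. If the inputs are exact, then $z[k+1]=F(z[k],u[k])-F(y[k],u[k])$, so $|z[k+1]|\le C\varepsilon|z[k]|$. If the measurements are exact, Lemma 1 and Gronwall's inequality in the scaled state give $p_\nu(z[k+1])\le(C\varepsilon)^{1/r}p_\nu(z[k])$. The obstruction in the next section thus arises from the interaction of the two errors.

## 3 A limit for all sampled-data controllers

Define $\kappa_1=1$ and

$$
i\,\kappa_i=\kappa_{i-1}\left(1-\Big(\frac{s_{i-1}}{s_i}\Big)^{i-1}\right),\qquad i=2,\dots,\nu,
\tag{7}
$$

so that $\kappa_\nu$ is the constant $\kappa$ in (1). Throughout this section, $\varepsilon\in(0,1)$ is fixed.

### 3.1 Uncertainty caused by a maneuver

An input of length $\rho$ leaves an uncertainty of order $\rho^{w_j}$ in the direction $e_j$, regardless of its shape. The following lemma is proven in App. B.

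**Lemma 3.** *There are $\rho_0\in(0,1/2]$ and $c_0>0$ with the following property. Let $|\bar z|\le\rho_0$, let $u$ have length $\rho\in(0,\rho_0]$, and let $j\in\{1,\dots,n\}$. Then, the endpoints reached from $\bar z$ by inputs $v$ with $|v-u|\le\varepsilon|u|$ include a curve $\xi:[0,c_0\rho^{w_j}]\to\mathbb R^n$ that satisfies*

$$
|\xi(a)-\xi(a')-(a-a')e_j|\le\tfrac14|a-a'|.
$$

### 3.2 Nested indistinguishable states

Such an uncertainty remains hidden while the state is much larger than it. Once it becomes visible, a measurement reduces it only by a factor of order $\varepsilon$. To learn more, the controller must maneuver again, which renews the uncertainty in the directions of smaller weight. This suggests an induction over the weights. To divide the sensor error among its levels, set

$$
\sigma_i=4^{i-\nu}\varepsilon\quad(i=0,\dots,\nu),\qquad
c_1=2^{-r-2},\qquad
\Lambda=\log\frac{2}{c_1\sigma_0}=\log\frac{2^{r+2\nu+3}}{\varepsilon}.
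$$

**Lemma 4.** *Let $i\in\{1,\dots,\nu\}$, $\gamma>s_i$, and $\phi\in(0,1)$. For all sufficiently small $\rho>0$, the following holds for every controller and every history. If the input commanded at instant $\bar k$ has length at least $\rho$, the run can be continued with input error level $\varepsilon$ and sensor error level $\sigma_i$ such that*

$$
|z[k]|\ge\rho^\gamma\quad\text{for }\bar k<k\le\bar k+K,
\qquad
K=\left\lceil\phi\,\kappa_i\,(\gamma^i-s_i^i)\Big(\frac{\log(1/\rho)}{\Lambda}\Big)^i\right\rceil.
$$

*Proof.* We use induction on $i$. Write $s=s_i$ and fix $j$ with $w_j=s$. Note that $K\rho\to0$ as $\rho\to0$.

*Step 1: Reduction to short inputs.* It suffices to consider controllers whose inputs after $\bar k$ all have length less than $\rho$. Indeed, modify a given controller by replacing each later input of length at least $\rho$ by zero. A continuation for the modified controller is valid for the original one up to the first instant at which the latter commands such an input. At that instant, restart the construction. Each restart advances time, so finitely many restarts cover all $K$ instants. We also shift time so that $\bar k=-1$.

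*Step 2: A family of candidate states.* Apply $u[-1]$ without error until the length $\rho$ remains, and let $\bar z$ be the state at that time. If $|\bar z|>\rho_0$, continue without errors. The remaining length is at most $(K+1)\rho$, so the state stays outside the ball of radius $\rho_0/2$ for small $\rho$, and the claim holds.

Otherwise, Lemma 3 provides possible states $z[0;a]=\xi(a)$ for $a\in I_0=[0,\beta_0]$, where $\beta_0=c_0\rho^s$. From now on, all candidates receive the same applied inputs, whose total length is at most $2K\rho$. For small $\rho$, all trajectories stay in the unit ball, and the Jacobian of the flow differs from the identity by at most $1/8$ on the convex hull of $\xi(I_0)$. Consequently,

$$
|z[k;a]-z[k;a']-(a-a')e_j|\le\tfrac12|a-a'|,\qquad 0\le k<K.
\tag{8}
$$

*Step 3: Phases.* We construct the continuation in phases $l=0,1,\dots$ and stop as soon as the instants $0,\dots,K-1$ are covered. Phase $l$ starts at an instant $k_l$, with $k_0=0$, and with an interval $I_l$ of length $\beta_l=\beta_0e^{-l\Lambda}$. We maintain the following property: for every $a\in I_l$, the measurements and inputs chosen before $k_l$ respect the required error levels, and $|z[k;a]|\ge\rho^\gamma$ for $0\le k<k_l$. Phase $l$ is called *available* if $c_1\beta_l/2\ge\rho^\gamma$.

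Consider an available phase. By (8), one endpoint $a^*$ of $I_l$ satisfies $|z_j[k_l;a^*]|\ge\beta_l/4$. Step 4 will continue the run of $a^*$ with sensor error level $\sigma_{i-1}$ such that

$$
|z[k;a^*]|\ge c_1\beta_l,\qquad k_l\le k<k_{l+1}.
\tag{9}
$$

Let $I_{l+1}\subset I_l$ be the interval of length $\beta_{l+1}$ with endpoint $a^*$. For $a\in I_{l+1}$, Eqs. (8) and (9) give
$$
|z[k;a]-z[k;a^*]|\le2\beta_{l+1}\le\sigma_0|z[k;a^*]|
$$
throughout the phase. Hence, $|z[k;a]|\ge|z[k;a^*]|/2\ge\rho^\gamma$, and

$$
|y[k]-z[k;a]|\le(\sigma_{i-1}+\sigma_0)|z[k;a^*]|\le\sigma_i|z[k;a]|.
$$

Thus, the measurements chosen for $a^*$ are valid for all $a\in I_{l+1}$, and the property is maintained.

*Step 4: Duration of a phase.* If $i=1$, the phase consists of one instant without errors, and (9) holds.

If $i\ge2$, fix $\gamma'\in(s_{i-1},s)$ and $\phi'\in(0,1)$, and put

$$
\rho'=\frac{(\beta_l/4)^{1/s}}{2C_0K}.
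$$

Continue the run of $a^*$ without errors until the controller first commands an input of length at least $\rho'$. Up to and including that instant, the length applied in this phase is at most $K\rho'$. By Lemma 1(b), $p_i\ge(\beta_l/4)^{1/s}/2$ during this time, and (9) follows from (4). If no such input occurs before instant $K$, the construction is complete.

Otherwise, apply the induction hypothesis for $i-1$ with $\rho'$, $\gamma'$, and $\phi'$. It provides $K'$ further instants at which $|z[k;a^*]|\ge(\rho')^{\gamma'}$. Since $\gamma'<s$, $\beta_l\le c_0\rho^s$, and $K$ grows only like a power of $\log(1/\rho)$, we have $(\rho')^{\gamma'}\ge c_1\beta_l$ for small $\rho$, uniformly in $l$. Hence, (9) holds at these instants too. The phase ends with the last of them, whose input is applied without error.

Because $\rho'\le\beta_l^{1/s}$,

$$
K'\ge\phi'\kappa_{i-1}\,\frac{(\gamma')^{i-1}-s_{i-1}^{i-1}}{s^{i-1}}\;t_l^{\,i-1},
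\qquad t_l=\frac{\log(1/\beta_l)}{\Lambda}.
$$

Fix $\phi''\in(\phi,1)$. By (7), we can choose $\gamma'$ and $\phi'$, independently of $\rho$, such that each completed phase lasts at least $\phi''\,i\kappa_i\,t_l^{i-1}$ instants. This bound also holds for $i=1$.

*Step 5: Summation.* Over the available phases, $t_l$ runs in unit steps from $s\log(1/\rho)/\Lambda+O(1)$ to $\gamma\log(1/\rho)/\Lambda+O(1)$. The lower bounds on their durations therefore sum to

$$
(1+o(1))\,\phi''\kappa_i(\gamma^i-s^i)\Big(\frac{\log(1/\rho)}{\Lambda}\Big)^i,
$$

which exceeds $K$ for small $\rho$. Thus, all $K$ instants are covered by available phases. Any $a$ in the last interval yields the required continuation. ∎

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $z[0]\ne0$.*

*(a) For each $\phi\in(0,1)$ and all sufficiently small $\eta>0$, every controller has an $\varepsilon$-run from $z[0]$ with*

$$
|z[k]|\ge\eta\qquad\text{for all}\quad k\le\phi\,\kappa\left(\frac{\log(1/\eta)}{\log(2^{r+2\nu+3}/\varepsilon)}\right)^\nu .
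$$

*(b) There is $C>0$ such that every controller has an $\varepsilon$-run from $z[0]$ with $|z[k]|\ge\exp(-Ck^{1/\nu})$ for infinitely many $k$. In particular, if $r\ge2$, this run does not converge exponentially.*

*Proof.* For (a), choose $\gamma>r$ and $\phi'<1$ with $\phi'(1-(r/\gamma)^\nu)\ge\phi$, and set $\rho=\eta^{1/\gamma}$. Let $K$ be given by Lemma 4 for $i=\nu$, $\gamma$, and $\phi'$. Then, $K$ is at least the asserted number of instants.

Use no errors until an input of length at least $\rho$ is commanded. Within the first $K$ instants, the length applied up to then is at most $K\rho$, so $|z[k]|\ge|z[0]|/2\ge\eta$ for small $\eta$. Once such an input occurs, Lemma 4 covers the remaining instants.

For (b), take any finite run ending in a non-zero state and continue it without errors. If all further inputs vanish, the state remains constant, and the claim holds. Otherwise, apply Lemma 4 at the next non-zero input, with $i=\nu$, $\gamma=2r$, $\phi=1/2$, and sufficiently small $\rho$. At the last instant $k$ of this continuation,
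$$
|z[k]|\ge\rho^{2r}\ge\exp(-CK^{1/\nu})\ge\exp(-Ck^{1/\nu}).
$$
Repeating the construction proves (b). ∎

The theorem applies even if the controller knows the model and the initial state exactly and has no input constraints. It remains to be shown that the limit can be attained.

## 4 Robust MPC based on selective resets

### 4.1 The controller

Theorem 1 suggests that a coordinate of large weight should be ignored unless it is clearly distinguishable from the sensor error. Fix a threshold $\vartheta\in(0,1/4]$. The *level* of a measurement $y$ is the largest $i$ with

$$
m_i(y)\ge\vartheta^{i-1}|y|.
\tag{10}
$$

It exists because $m_1(y)=|y|$. Let $\Pi(y)$ be obtained from $y$ by setting all coordinates of weight greater than $s_i$ to zero.

Given a contracting law $\mu$ and an integer $H\ge1$, the controller maintains an internal state $\hat z$, starting from $\hat z[0]=y[0]$, and commands $u[k]=\mu(\hat z[k])$. An instant $k\ge1$ is an *inspection* if at least $H$ steps have passed since the last reset, or since instant zero if there has been none. With the prediction $\tilde z[k]=F(\hat z[k-1],u[k-1])$, set

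$$
\hat z[k]=
\begin{cases}
\Pi(y[k]) & \text{if $k$ is an inspection and } |y[k]-\tilde z[k]|\ge\tfrac12|y[k]|,\\
\tilde z[k] & \text{otherwise.}
\end{cases}
\tag{11}
$$

The first case is called a *reset*. For MPC, only the initial condition of the optimal control problem has changed. Without errors, $\hat z[k]=z[k]$ for all $k$, and the closed loop is that of [1].

### 4.2 Convergence

A *cycle* is the period from a reset to the next one, or to infinity if there is none. Its level is the level of the measurement at its start. A cycle starting at the origin remains there, so only non-zero initial states need to be considered. We assume throughout that

$$
\chi:=\vartheta^{-\nu}\varepsilon+\alpha^H\le\vartheta.
\tag{12}
$$

**Lemma 5.** *There is $C_2\ge1$, independent of $\vartheta$, $H$, and $\varepsilon$, such that the following holds for sufficiently small $\vartheta$. Consider a cycle of level $i$ whose initial state $z\ne0$ is sufficiently small, depending on $\vartheta$. Put $s=s_i$ and $\rho=p_i(z)$.*

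*(a) It holds that $\rho^s=m_i(z)\ge\vartheta^\nu|z|$ and $m_{i+1}(z)\le4\vartheta\rho^s$.*

*(b) The length applied during the cycle is at most $C_2\rho$.*

*(c) If the cycle ends, its final state $z^+$ satisfies $p_i(z^+)^s\le C_2\big(\chi\rho^s+m_{i+1}(z)\big)$.*

*Proof.* By (12), $\varepsilon\le\vartheta^\nu/4$. The definition of the level and (3) yield

$$
m_i(z)\ge(\vartheta^{i-1}-2\varepsilon)|z|\ge\tfrac12\vartheta^{i-1}|z|,
\qquad
m_{i+1}(z)\le(\vartheta^i+2\varepsilon)|z|\le2\vartheta^i|z|.
$$

If $|z|\le\vartheta^{\nu r}$ and $w_j<s$, then $|z_j|^{s/w_j}\le|z|^{1+1/r}\le m_i(z)$. Hence, $p_i(z)^s=m_i(z)$, which proves (a).

It follows that $|y-z|\le\chi\rho^s$. With $D=D_{i,\rho}$, the reset value $\hat z=\Pi(y)$ thus satisfies

$$
p_\nu(\hat z)\le2\rho,\qquad |D^{-1}(z-\hat z)|\le\chi+m_{i+1}(z)/\rho^s.
$$

The first inequality uses that the coordinates of weight greater than $s$ have been removed. Summing (6) proves (b).

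By Lemma 1(b), the true and the predicted trajectory stay in $\{p_i\le C\rho\}$, which lies in the unit ball for small $z$. Their scaled inputs $v/\rho$ and $u/\rho$ have bounded length and differ by at most $C\varepsilon$ in $L^1$. Lemma 1(a) and Gronwall's inequality give

$$
|D^{-1}(z^+-\tilde z^+)|\le C\big(\chi+m_{i+1}(z)/\rho^s\big),
$$

where $\tilde z^+$ is the final prediction.

A cycle lasts at least $H$ steps, so $p_i(\tilde z^+)\le p_\nu(\tilde z^+)\le2C_1\alpha^H\rho$. For small $\vartheta$, this implies $|D^{-1}\tilde z^+|\le2C_1\alpha^H$. Altogether,
$$
|D^{-1}z^+|\le C_2\big(\chi+m_{i+1}(z)/\rho^s\big)\le5C_2\vartheta\le1.
$$
Applying (4) to $D^{-1}z^+$ proves (c). ∎

We can now fix the parameters. Define

$$
A_0=0,\qquad A_i=A_{i-1}+2(1+C_0A_{i-1})(C_2+A_{i-1}),\qquad C_3=C_2(1+C_0A_\nu)^r.
$$

Choose $\vartheta$ so small that Lemma 5 applies and $5C_3\vartheta\le2^{-r}$. Then, choose $H$ and $\varepsilon_0>0$ such that (12) holds for all $\varepsilon\le\varepsilon_0$, taking $H=1$ for a steering law. Finally, put
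$$
\Gamma=\log\frac1{2C_3\chi}>0.
$$

An *$i$-block* is a finite sequence of consecutive cycles of level at most $i$, each of which satisfies the assumptions of Lemma 5. A $0$-block is empty. In the remainder of this section, the constants in $O(\cdot)$ may depend on $\vartheta$, $H$, and $\varepsilon$, but not on the run.

**Lemma 6.** *Consider an $i$-block with initial state $z$.*

*(a) The length applied during the block is at most $A_ip_i(z)$.*

*(b) Let $0\le a\le b$. Assume that $p_i(z)^{s_i}\le e^{-a}$ and that all cycles start at states of norm at least $e^{-b}$. Then, the block contains $O(1+b)$ cycles of level $i$, and its total number of cycles is at most*

$$
\kappa_i\,\frac{b^i-a^i}{\Gamma^i}+O\big((1+b)^{i-1}\big).
$$

*Proof.* We use induction on $i$ and write $s=s_i$ and $E=1+C_0A_{i-1}$. By the induction hypothesis, (4), and Lemma 1(b), $p_i$ grows at most by the factor $E$ along any $(i-1)$-block.

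Let $z^{(1)},\dots,z^{(M)}$ be the initial states of the cycles of level $i$, and put $\rho_q=p_i(z^{(q)})$. These cycles are separated by $(i-1)$-blocks. Hence, $\rho_1\le Ep_i(z)$, and Lemma 5 gives

$$
\rho_{q+1}^s\le C_3\big(\chi\rho_q^s+m_{i+1}(z^{(q)})\big)\le5C_3\vartheta\rho_q^s\le(\rho_q/2)^s.
\tag{13}
$$

Likewise, the $q$th of these cycles ends at a state with $p_i\le\rho_q$. The total length is therefore at most
$$
A_{i-1}p_i(z)+(C_2+A_{i-1})\sum_q\rho_q\le A_ip_i(z),
$$
which proves (a).

For (b), put $b_q=\log(1/\rho_q^s)\ge0$. We have $b_1\ge a-O(1)$, and Lemma 5(a) gives $b_M\le b+O(1)$. Together with (13), this shows $M=O(1+b)$.

We claim that $b_{q+1}\ge b_q+\Gamma$ for all but $O(1)$ indices. If this inequality fails, (13) implies $m_{i+1}(z^{(q)})>\chi\rho_q^s$. By (a), the rest of the block, starting from $z^{(q)}$, has length at most $A_i\rho_q$. By Lemma 1(b) and (c), the coordinates of weight greater than $s$ change by at most $C\rho_q^{s+1}$ during that time. Except for the first $O(1)$ indices, $C\rho_q\le\chi/2$, and then

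$$
\rho_M^s\ge m_{i+1}(z^{(M)})\ge\chi\rho_q^s/2.
$$

By (13), this forces $M-q\le\log_2(2/\chi)$, proving the claim. Comparison with an integral now yields

$$
\sum_{q=1}^Mb_q^{i-1}\le\frac{b^i-a^i}{i\,\Gamma}+O\big((1+b)^{i-1}\big).
\tag{14}
$$

For $i=1$, this is the assertion.

Let $i\ge2$ and $\tau=s_{i-1}/s$. The $(i-1)$-blocks at the beginning and at the end contain $O((1+b)^{i-1})$ cycles by the induction hypothesis. This also settles the case $M=0$.

The $(i-1)$-block between the $q$th and the $(q+1)$th cycle of level $i$ starts at a state with $p_{i-1}^{s_{i-1}}\le\rho_q^{s_{i-1}}=e^{-\tau b_q}$. Each of its cycles starts at a state $z'$ with
$$
e^{-b_{q+1}}\le E^sp_i(z')^s\le E^s|z'|.
$$
By the induction hypothesis, it contains at most

$$
\kappa_{i-1}\,\frac{b_{q+1}^{i-1}-\tau^{i-1}b_q^{i-1}}{\Gamma^{i-1}}+O\big((1+b)^{i-2}\big)
$$

cycles. Summing over $q$ and adding the remaining cycles bounds the total by

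$$
\frac{\kappa_{i-1}(1-\tau^{i-1})}{\Gamma^{i-1}}\sum_{q=1}^Mb_q^{i-1}+O\big((1+b)^{i-1}\big).
$$

Eqs. (7) and (14) complete the proof. ∎

**Theorem 3.** *Let $\mu$ be a contracting law, for instance tailored MPC with a sufficiently long horizon. Choose $\vartheta$, $H$, and $\varepsilon_0$ as above. There is $R>0$ such that the following holds for all $\varepsilon$-runs of controller (11) with $\varepsilon\le\varepsilon_0$ and $|z[0]|\le R$.*

*(a) With constants independent of the run,*

$$
|z(t)|\le C\min\Big\{|z[0]|^{1/r},\ \exp\big(-ct^{1/\nu}\big)\Big\},\qquad t\ge0.
\tag{15}
$$

*(b) If $\mu$ is a steering law and $\eta\le1/e$, then $|z[k]|<\eta$ for some*

$$
k\le\kappa\left(\frac{\log(1/\eta)}{\log(1/(C_4\varepsilon))}\right)^\nu+O\big(\log^{\nu-1}(1/\eta)\big),
\qquad C_4=2C_3\vartheta^{-\nu}.
$$

*Proof.* By (4) and (6), the length applied before the first reset is at most $C|z[0]|^{1/r}$. Lemmas 1(b) and 6(a) then give $p_\nu(z(t))\le C|z[0]|^{1/r}$ up to the end of any block that starts at the first reset. For small $R$, the next cycle hence satisfies the assumptions of Lemma 5 again. By induction, this holds for all cycles, and the first bound in (15) follows.

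At an inspection without a reset, (3) and (11) imply

$$
|z[k]|\le3|\hat z[k]|,\qquad|\hat z[k]|\le2|z[k]|.
\tag{16}
$$

Therefore, the preceding argument can be started at any inspection, with or without a reset. If $|z[k]|<\eta$ at an inspection, then $|z(t)|\le C\eta^{1/r}$ at all later times.

Let $L=\log(1/\eta)\ge1$, and consider the period before the first such inspection. By Lemma 6(b) with $a=0$ and $b=L$, at most
$$
\kappa(L/\Gamma)^\nu+O(L^{\nu-1})
$$
cycles start in it. For a steering law, $\tilde z[k]=0$, so every instant $k\ge1$ is a reset. Since $\Gamma=\log(1/(C_4\varepsilon))$ in this case, (b) follows.

For $\alpha>0$, we must also bound the durations of the cycles. Suppose that an inspection in the period takes place $h$ steps into a cycle and causes no reset. Then, $\eta\le C\alpha^h$ by (6) and (16). Hence, each cycle contributes $O(L)$ steps to the period, and so does the time before the first reset.

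Applying the first assertion of Lemma 6(b) successively for $i=\nu,\dots,2$ shows that there are $O(L^{\nu-1})$ cycles of level at least two. Thus, there are also $O(L^{\nu-1})$ maximal $1$-blocks. The cycles of level at least two and the last cycles of these blocks together contribute $O(L^\nu)$ steps.

Every other cycle has level one and leads, in $h$ steps, from a state $z$ to a state $z^+$ with $\eta\le|z^+|\le|z|/2$. If $h>H$, the inspection after $h-1$ steps caused no reset. By (6) and (16), the norm of the state at that instant and the length of the last input are both at most $C\alpha^{h-1}|z|$. Therefore, $|z^+|\le C\alpha^{h-1}|z|$. Whether or not $h>H$, it follows that
$$
h\le C\log(|z|/|z^+|).
$$
These bounds telescope to $O(L)$ in each maximal $1$-block.

In all cases, the period lasts $O(L^\nu)$ steps, so $|z(t)|\le Ce^{-L/r}$ for $t\ge CL^\nu$. This is the second bound in (15). Its constants are uniform in $\varepsilon\le\varepsilon_0$ because every $\varepsilon$-run is an $\varepsilon_0$-run. ∎

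### 4.3 The optimal number of samples

For a given initial state, let $N(\eta,\varepsilon)$ be the smallest $K$ for which some controller ensures $\min_{k\le K}|z[k]|<\eta$ in every $\varepsilon$-run. Theorem 2(a), Lemma 2(a), and Theorem 3(b) together give the precise form of (1).

**Theorem 4.** *For system (2), there are $R,\varepsilon_0,C>0$ with $C\varepsilon_0<1$ such that, for $0<|z[0]|\le R$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\frac{\kappa}{\log^\nu(C/\varepsilon)}
\le\liminf_{\eta\to0}\frac{N(\eta,\varepsilon)}{\log^\nu(1/\eta)}
\le\limsup_{\eta\to0}\frac{N(\eta,\varepsilon)}{\log^\nu(1/\eta)}
\le\frac{\kappa}{\log^\nu(1/(C\varepsilon))}.
$$

*The upper bound is achieved by one controller with inputs in $\mathcal U$, which does not depend on $\eta$, $\varepsilon$, or $z[0]$.*

The ratio of the two bounds tends to one as $\varepsilon\to0$. The leading constant is attained with a steering law. For the MPC law, Theorems 2(b) and 3(a) establish the optimal exponent $1/\nu$, but we do not claim the optimal constant.

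## 5 Application to non-holonomic vehicles

In applications, the model itself is inaccurate. This matters because the privileged coordinates depend on parameters such as trailer lengths. Errors that preserve the growth vector can be absorbed into the preceding analysis.

**Theorem 5.** *Let $\mu$ be a contracting law for $G$. There are $\vartheta$, $H$, $\varepsilon_0$, $R$, and a neighborhood of $G$ in $C^k(\{|z|\le2\})$, for some finite $k$, with the following property. Let a smooth plant $\bar G$ in this neighborhood have the same growth vector at the origin as $G$. Then, controller (11), designed for $G$, satisfies (15) on this plant for $\varepsilon\le\varepsilon_0$ and $|z[0]|\le R$.*

*Proof.* The brackets of $\bar G$ corresponding to $Y_1,\dots,Y_n$ are still a basis at the origin. They are adapted to the plant's spaces $\Delta^s(0)$ because the growth vectors agree. Bellaïche's algorithm thus yields privileged coordinates $z'=\psi(z)$ for the plant. The coefficients of the polynomials $\psi$ and $\psi^{-1}$ depend continuously on finitely many derivatives of $\bar G$ at the origin, and $\psi$ is the identity for $\bar G=G$.

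For a sufficiently small neighborhood, $y$ is therefore a measurement of $z'$ whose relative error level is arbitrarily close to $\varepsilon$. The plant's input matrix $G'$ in the coordinates $z'$ satisfies (P2) and is arbitrarily $C^{r+1}$-close to $G$ on the unit ball. Lemma 1 holds there for $G'$ with uniform constants. Its proof, applied to $G'-G$, shows that $G'_{i,\rho}-G_{i,\rho}$ is uniformly small on the sets used in Lemma 5.

Thus, the Gronwall estimate in that lemma only acquires an arbitrarily small additional term, which can be included in $\chi$. Choose the uniform constants first, then $\vartheta$ and $H$, and finally $\varepsilon_0$ and the neighborhood such that (12) holds for the enlarged $\chi$. Lemma 6 and the proof of Theorem 3(a) then apply to $z'$, whose norm is comparable to that of $z$. ∎

The following examples use the models and privileged coordinates from [1], with the origin as setpoint. Therein, $(x_1,x_2)$ is the position and $x_3$ the orientation of the vehicle.

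### 5.1 Differentially driven mobile robot

For the unicycle, $z=(x_1,x_3,-x_2)$ with weights $(1,1,2)$. Hence, $\nu=2$ and $\kappa=1/4$, and the optimal order of convergence is $\exp(-c\sqrt t)$.

Rule (10) ignores the measured lateral offset unless it is at least the fraction $\vartheta$ of the measured deviation. The constant $1/4$ has a direct interpretation. Correcting a lateral offset $e^{-b}$ requires a maneuver of size $e^{-b/2}$. About $b/(2\log(1/\varepsilon))$ further corrections are needed before the remaining offset is visible again. Each such round increases $b$ by about $\log(1/\varepsilon)$, and summation gives (1).

### 5.2 Kinematic car and robot with one trailer

For the car with axle distance $\ell_0$ and steering angle $x_4$, the coordinates are $z=(x_1,x_4,-\ell_0x_3,\ell_0x_2)$. For the robot with a trailer of length $\ell_1$ and orientation $x_4$, they are $z=(x_1,x_3,-x_2,\ell_1(x_2-\ell_1x_4))$. Both systems have the weights $(1,1,2,3)$, so $\nu=3$ and $\kappa=5/108$.

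With two inputs, $\dim\Delta^1(0)\le2$ and $\dim\Delta^2(0)\le3$, and small perturbations cannot decrease any entry of the growth vector. Hence, for the unicycle, the car, and the one-trailer system, Theorem 5 covers *all* sufficiently small smooth perturbations of the control vector fields.

### 5.3 Robot with two trailers

Here, the weights are $(1,1,2,3,4)$, so $\nu=4$ and $\kappa=185/27648$. The growth vector does not depend on the positive trailer lengths. Small errors in these lengths are therefore covered by Theorem 5.

**Remark.** At singular setpoints, $\nu$ can be smaller than the degree of non-holonomy. The Martinet system $\dot z_1=v_1$, $\dot z_2=v_2$, $\dot z_3=z_1^2v_2/2$ has the weights $(1,1,3)$ at the origin. Thus, $r=3$, but $\nu=2$ and $\kappa=1/3$.

## 6 Conclusions

Under small worst-case relative errors in both sensing and actuation, each additional distinct weight of a driftless system costs one more factor of $\log(1/\eta)$ in the number of samples. No deterministic sampled-data controller avoids this, and the leading constant depends only on the weights. In this setting, the conflict between exponential convergence and robustness is thus a property of the vehicle. Tailored MPC with a long horizon loses stability under such errors, but it locally attains the optimal order once its initial condition is chosen by the reset rule (11).

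The law (1) is asymptotic. Since $\kappa$ is small, it need not be restrictive at moderate accuracies, and the constants in the proofs are too conservative for tuning. The lower bound uses errors that may depend on the controller and vary within a sampling interval. Whether a similar law holds for independent random errors remains open. The same is true for models with inertia and for model errors that change the growth vector.

## A Nominal properties of tailored MPC

*Proof of Lemma 2.* Run the input from (P3) at constant speed on $[0,\delta)$. For small $z$, its values lie in $\mathcal U$. This proves (a).

For (b), let $V_T$ be the value function. Write $\ell^\star(z)=\ell(z,0)$, which is comparable to $p_\nu(z)^d$. For small $z$, all inputs that are no more expensive than the zero input keep the state in the unit ball. Minimizers then exist by weak compactness and convexity in $u$.

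Steering to the origin and resting there gives $V_T\le\bar c\,\ell^\star$ near the origin. Conversely, every input satisfies
$$
\int_0^\delta\ell\,\mathrm dt\ge\underline c\,\ell^\star(z).
$$
Indeed, if its length on $[0,\delta]$ is at least $p_\nu(z)/(2C_0)$, this follows from Hölder's inequality. Otherwise, Lemma 1(b) keeps $p_\nu$ above $p_\nu(z)/2$ on that interval. The constants $\bar c$ and $\underline c$ do not depend on $T$.

For $T\ge2\delta$, an optimal trajectory has a time $t^*\in[T/2,T]$ with $\ell^\star(z(t^*))\le2\bar c\,\ell^\star(z)/T$. From $z^+=F(z,\mu(z))$, follow this trajectory up to $t^*$ and then steer to the origin. If $T\ge4\bar c^2/\underline c$, this yields

$$
V_T(z^+)\le V_T(z)-\Big(\underline c-\frac{2\bar c^2}{T}\Big)\ell^\star(z)\le V_T(z)-\frac{\underline c}{2}\,\ell^\star(z).
\tag{17}
$$

Since $\underline c\,\ell^\star\le V_T\le\bar c\,\ell^\star$ and $\|\mu(z)\|_1^d\le CV_T(z)$, property (6) follows.

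Finally, fix $T$, let $z\neq0$, and put $\rho=p_\nu(z)$ and $\lambda=\|\mu(z)\|_1\le C\rho$. By Lemma 1, $|D_{\nu,\rho}^{-1}(z^+-z)|\le C\lambda/\rho$. An optimal input for $z^+$ has length at most $C\rho$. Apply it from both $z$ and $z^+$. By Lemma 1 and Gronwall's inequality, the scaled trajectories remain bounded and within $C\lambda/\rho$ of each other.

Moreover, $\ell^\star(D_{\nu,\rho}\zeta)=\rho^d\ell^\star(\zeta)$, and $\ell^\star$ is locally Lipschitz because $d\ge r$. Hence,
$$
V_T(z)\le V_T(z^+)+C\rho^{d-1}\lambda.
$$
Comparison with (17) gives $\lambda\ge c\rho$. ∎

## B Endpoints reachable through input errors

*Proof of Lemma 3.* It suffices to treat one index $j$. Put $s=w_j$.

*Normalization.* Let $\tau(t)=\rho^{-1}\int_0^t|u|$. Parametrization by arc length gives a Borel function $\bar u$ on $[0,1]$ with $|\bar u|\le1$ and $u(t)=|u(t)|\bar u(\tau(t))$ almost everywhere. If $f$ is Borel and $|f-\bar u|\le\varepsilon$, then $v(t)=|u(t)|f(\tau(t))$ satisfies $|v-u|\le\varepsilon|u|$. It produces the same endpoint as the input $\rho f$ on $[0,1]$.

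*Iterated integrals.* For a word $I=(l_1,\dots,l_k)$, set

$$
S_I(f)=\int_{0<t_1<\dots<t_k<1}f_{l_1}(t_1)\cdots f_{l_k}(t_k)\,\mathrm dt_1\cdots\mathrm dt_k.
$$

Let $S(f)=1+\sum_{1\le|I|\le s}S_I(f)\,I$ in the free associative algebra truncated above degree $s$. By Chen's theorem [19], $\log S(f)$ belongs to the free nilpotent Lie algebra of step $s$, whose dimension we denote by $m$. The map $f\mapsto\log S(f)$ is a continuous polynomial of degree at most $s$ on $L^\infty$.

This map is the endpoint map of a bracket-generating system on the corresponding group. By the rank form of Chow's theorem, some composition of $m$ flows of the generators has rank $m$ with respect to the flow times, see, e.g., [16, Ch. 1]. Hence, there are fixed piecewise constant functions $f^*,g_1,\dots,g_m$ such that

$$
J(f)=\det\frac{\partial}{\partial b}\log S\Big(f+\sum_{l=1}^mb_lg_l\Big)\Big|_{b=0}
$$

satisfies $J(f^*)\ne0$.

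*A uniformly regular input near $\bar u$.* The function $t\mapsto J(\bar u+t(f^*-\bar u))$ is a polynomial of degree at most $sm$, with the value $J(f^*)$ at $t=1$. Put $t_0=\varepsilon/(2+2\|f^*\|_\infty)$. All norms on the space of such polynomials are equivalent. Thus, this polynomial has modulus at least $c>0$ somewhere in $[0,t_0]$, with $c$ independent of $\bar u$. We obtain $f_0$ with
$$
\|f_0-\bar u\|_\infty\le\varepsilon/2,\qquad |J(f_0)|\ge c.
$$

Let $B$ be the formal bracket of length $s$ that defines $Y_j$. The polynomials $b\mapsto\log S(f_0+\sum_lb_lg_l)$ have uniformly bounded coefficients. The inverse function theorem therefore provides $c_0>0$, independent of $\bar u$, and inputs $f_a$, $0\le a\le c_0$, with

$$
\|f_a-\bar u\|_\infty\le\varepsilon,\qquad
\|f_a-f_{a'}\|_\infty\le C|a-a'|,\qquad
\log S(f_a)=\log S(f_0)+aB.
$$

Since $B$ has top degree, $S(f_a)=S(f_0)+aB$.

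*Endpoints.* Repeated use of the fundamental theorem of calculus shows that the endpoint reached from $\bar z$ under $\rho f$ is

$$
\mathcal E(f)=\bar z+\sum_{1\le|I|\le s}\rho^{|I|}S_I(f)\,(X_{l_1}\cdots X_{l_{|I|}}\mathrm{id})(\bar z)+\rho^{s+1}\mathcal R(f).
$$

The remainder $\mathcal R$ is a sum of $(s+1)$-fold iterated integrals of smooth functions along the trajectory. By Gronwall's inequality, it is Lipschitz on $\{\|f\|_\infty\le2\}$, uniformly for small $\bar z$ and $\rho$. Substituting vector fields for letters maps $B$ to $Y_j$, so

$$
\mathcal E(f_a)-\mathcal E(f_{a'})=(a-a')\rho^s\big(Y_j(\bar z)+O(\rho)\big).
$$

By (P1), the term in parentheses is within $1/4$ of $e_j$ if $\rho_0$ is small enough. The curve $\xi(a)=\mathcal E(f_{a/\rho^s})$ has the asserted property. ∎
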